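# IDENTIFICATION OF BOOLEAN NETWORKS FROM UNPAIRED GENE EXPRESSION PATTERNS

Claude

*Autonomous unpublished manuscript*

Akutsu, Miyano and Kuhara (PSB99, 17–28, 1999) proved that $O(\log n)$ uniformly random INPUT/OUTPUT pairs identify a Boolean network with $n$ nodes and constant maximum indegree $K$. This paper asks what happens when the pairing is lost: the $m$ random INPUT patterns and their $m$ OUTPUT patterns are known without error, but not which came from which. In the worst case, the number of examples needed rises to $\Theta(n^{2K})$. For the class of networks in which no OUTPUT pattern has probability above $1/Q$, identification becomes possible when $\log\binom{m+Q}{m}$ reaches $\Theta(\log Q\cdot\log n)$. Hence $O(\log n)$ unpaired examples suffice for this class if and only if $Q\ge(\log n)^{1+\Omega(1)}$. Under the Exponential Time Hypothesis, deciding consistency with $\log n$ unpaired examples takes worst-case time $n^{\Theta(\log\log n)}$. For random networks, however, the pairing of $m=\Theta(\log n)$ examples can be restored with high probability in $O(nm^2)$ time. Such networks are determined by $O(\log n)$ examples even when the INPUT and OUTPUT patterns are mixed together without labels.

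## 1 Introduction

Liang, Fuhrman and Somogyi [9] observed that a Boolean network of small indegree can be inferred from very few state transitions. Akutsu, Miyano and Kuhara [2] explained this with three theorems. The consistency problem is solvable in polynomial time, $O(\log n)$ random examples are sufficient, and $\Omega(\log n)$ examples are necessary. Later work treated examples taken from time series [1,14] and examples chosen by the learner [3].

In these results each OUTPUT comes attached to its INPUT, and this is what allows the nodes to be identified one at a time. The attachment is itself a piece of experimental data. In a pooled experiment it is carried by molecular tags, which can be exchanged between constructs [8]. It is therefore natural to ask how much of the theory of [2] survives without it.

Lost pairings have been studied in statistics since the matchmaking problem of DeGroot, Feder and Goel [5], and more recently for real linear measurements [13,16]. The closest work in spirit is by Zhang, Slawski and Li [18], who showed that several linear responses make a shuffle easier to undo than one. For a single Boolean node, unpaired data reduce to one count, as in learning from label proportions [15]. Moignard *et al.* [10] synthesized asynchronous Boolean networks from unordered single-cell data by linking states that differ in one gene. To our knowledge, no bound was known on the number of unpaired examples needed to identify a Boolean network.

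This paper gives matching upper and lower bounds. Call a network *$Q$-diverse* if no OUTPUT pattern has probability above $1/Q$ under a uniformly random INPUT. For fixed $K$, the worst-case numbers of random unpaired examples are as follows.

| Class of networks | Number of examples |
|---|---|
| all networks | $\Theta(n^{2K})$ |
| $Q$-diverse, $2\le Q\le\log n$ | $n^{\Theta((\log Q)/Q)}$ |
| $Q$-diverse, $Q\ge(\log n)^{1+\varepsilon}$ with $\varepsilon>0$ fixed | $\Theta(\log n)$ |

The last condition is weak. It holds as soon as $2^{K+1}\log\log n$ of the nodes are nonconstant and have pairwise disjoint sets of inputs. For these networks the logarithmic bound of [2] holds with no pairing information at all. For an arbitrary network, $O(\log n)$ unpaired examples still determine every transition except those leading to a polylogarithmic number of frequent OUTPUT patterns.

The main difficulty is that the problem no longer splits over the nodes, and there are too many networks for a direct union bound. We show that every wrong network can be refuted by a test with a description of only $O(\log Q\cdot\log n)$ bits.

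Section 3 proves these bounds and determines the complexity of the consistency problem. Section 4 gives stronger results for two classes that contain, with high probability, the random networks used in the experiments of [2].

## 2 Boolean Network and Its Identification from Unpaired Examples

### 2.1 Boolean Network

Throughout, $K\ge1$ is fixed, $n$ is sufficiently large, and logarithms are to base 2. Implicit constants may depend on $K$ and on other parameters declared fixed. The uniform probability measure on $\{0,1\}^n$ is denoted by $\mu$.

A *rule* is a function $\{0,1\}^n\to\{0,1\}$ that depends on at most $K$ coordinates, called its *inputs*. The number of rules is $R\le2^{2^K}n^K$. A *network* is a map $F=(f_1,\dots,f_n)$ whose components are rules, and $f_i$ is the rule of *node* $i$. For a set $J$ of nodes, let $F_J=(f_i)_{i\in J}$.

For an integer $Q\ge2$, the network $F$ is *$Q$-diverse* if $\mu(F^{-1}(y))\le1/Q$ for all $y$. If $F$ has $\nu$ nonconstant rules with pairwise disjoint inputs, their values are independent, and so $\mu(F^{-1}(y))\le(1-2^{-K})^\nu$. Thus $\nu\ge2^{K+1}\log\log n$ makes $F$ a $\lfloor\log^2n\rfloor$-diverse network.

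### 2.2 Identification Problem

A set of $m$ *unpaired examples* consists of INPUT patterns $I_1,\dots,I_m$ and a multiset $\{O_1,\dots,O_m\}$ of OUTPUT patterns. A network $G$ is *consistent* with it if $\{G(I_1),\dots,G(I_m)\}$ equals this multiset. The *consistency problem* is to decide whether such a $G$ exists.

Except in Section 3.1 and the small examples below, the $I_j$ are independent and uniform, and the OUTPUT multiset is $\{F(I_1),\dots,F(I_m)\}$ for an unknown fixed network $F$. We say that $F$ is *identified* if it is the only consistent network.

For maps $\varphi,\psi$ on $\{0,1\}^n$, write $\varphi\sim\psi$ if the multisets $\{\varphi(I_j)\}$ and $\{\psi(I_j)\}$ are equal. A consistent $G$ satisfies $G_J\sim F_J$ for every $J$.

Unlike in the paired problem, a refuted network can become consistent again. Let $F(x)=(x_1,x_2,0)$ and $G(x)=(x_2,x_1,0)$. The INPUT $100$ refutes $G$, but the two INPUT patterns $100,010$ together do not. Also, if each of the $2^n$ patterns occurs once, all bijective networks give the same data. Hence the covering condition in Proposition 1 of [2] is not sufficient here.

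We do use a counting version of that condition. The INPUT patterns are *$d$-balanced* if every set $A\subseteq\{0,1\}^n$ that depends on at most $d$ coordinates contains between $\frac12\mu(A)m$ and $\frac32\mu(A)m$ of them. Apply the Chernoff bound to the at most $(2n)^d$ subcubes of codimension $d$. It shows that, for fixed $d$ and $\alpha$, the patterns are $d$-balanced with probability at least $1-\frac12n^{-\alpha}$ once $m\ge C(d,\alpha)\log n$.

Finally, put
$$\Lambda(m,Q)=\log\binom{m+Q}{m}.$$
This function is symmetric and increasing in both arguments, and
$$m\log(Q/m)\ \le\ \Lambda(m,Q)\ \le\ m\log\min\{Q+1,\ e(1+Q/m)\}.\tag{1}$$

## 3 Identification Algorithm

### 3.1 Algorithm

The simplest method runs the algorithm of [2] on every pairing.

(1) For each permutation $\pi$ of $\{1,\dots,m\}$, execute STEP (2).

(2) For each node $i$, list the rules $g$ such that $g(I_j)=O_{\pi(j)}(i)$ for all $j$.

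The consistent networks are those obtained by choosing one rule from each list, for some $\pi$. Existence and uniqueness can therefore be decided in $O(m!\cdot m\cdot n^{K+1})$ time. For $m=O(\log n)$ this is $n^{O(\log\log n)}$.

This exponent has the optimal order under the Exponential Time Hypothesis (ETH). We use the following theorem of Cygan *et al.* [4]: under ETH, one cannot decide in time $2^{o(N\log N)}$ whether a given graph is isomorphic to a subgraph of a given $N$-vertex graph.

**Theorem 1.** For every fixed $K\ge1$, the consistency problem for unpaired examples is NP-complete. Under ETH it cannot be solved in time $n^{o(\log\log n)}$, even when $m=\log n$.

(Proof) A consistent network is a certificate, so the problem is in NP. We reduce from the question whether a graph $P$ embeds in a graph $H$. We may assume that both have $N$ vertices and that $P$ has an edge. Put $M=N+1$.

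The INPUT coordinates are the edges of $H$ and $K-1$ further coordinates $z_1,\dots,z_{K-1}$. The OUTPUT coordinates are the edges of $P$. Both are padded to length $n$ with coordinates that are always 0. Let $\mathbf 1$ be the OUTPUT pattern that is 1 on all edges of $P$.

- The INPUT patterns are the incidence vectors of the vertices of $H$, $M$ copies of the unit vector of each $z_k$, and $KM$ copies of $\mathbf 0$.
- The OUTPUT patterns are the incidence vectors of the vertices of $P$, $(K-1)M$ copies of $\mathbf 1$, and $KM$ copies of $\mathbf 0$.

If $\theta$ embeds $P$ in $H$, give each edge $ab$ of $P$ the rule $x_{\theta(a)\theta(b)}\vee z_1\vee\dots\vee z_{K-1}$, and give the other nodes the rule 0. This network is consistent.

Conversely, let $G$ be consistent. Every nonzero OUTPUT has multiplicity below $KM$, so $G(\mathbf 0)=\mathbf 0$. Cancel $KM$ copies of $\mathbf 0$ on each side. Now every OUTPUT other than $\mathbf 1$ has multiplicity below $M$, so $G$ maps the unit vector of each $z_k$ to $\mathbf 1$. After cancelling these copies too, we obtain a bijection $\theta$ such that $G$ maps the incidence vector of $\theta(a)$ to that of $a$, for every vertex $a$ of $P$.

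The rule of an edge $ab$ depends on every $z_k$, and hence on at most one other coordinate. It vanishes at $\mathbf 0$, so for $z=0$ it is either zero or a copy of that coordinate. Among the vertices of $H$ it equals 1 exactly at $\theta(a)$ and $\theta(b)$. Therefore $\theta(a)\theta(b)$ is an edge of $H$.

Here $m=\Theta(N)$. Taking $n=O(N^2)$ proves NP-hardness. Taking $n=2^m$ turns an $n^{o(\log\log n)}$ algorithm into a $2^{o(N\log N)}$ algorithm for the embedding problem. □

### 3.2 Analysis

We begin with two elementary estimates for the probability that multisets coincide.

**Proposition 1.** Draw $t\ge1$ independent values from a finite distribution $(q_y)$. Any prescribed multiset occurs with probability at most $e\sqrt t\,\prod_y(1+tq_y)^{-1/2}$.

(Proof) With $\lambda_y=tq_y$, the multiplicities $(k_y)$ have probability
$$\frac{t!\,e^t}{t^t}\prod_y\frac{e^{-\lambda_y}\lambda_y^{k_y}}{k_y!}.$$
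The first factor is at most $e\sqrt t$. The largest value of $e^{-\lambda}\lambda^k/k!$ is attained at $k=\lfloor\lambda\rfloor$. It equals $e^{-\lambda}$ for $\lambda<1$, and it is at most $(2\pi\lfloor\lambda\rfloor)^{-1/2}$ for $\lambda\ge1$. Both are at most $(1+\lambda)^{-1/2}$. □

**Proposition 2.** Fix $d$, and let the maps $\varphi\ne\psi$ together depend on at most $d$ coordinates. Let $\Gamma$ be the graph whose edges are the pairs $\{\varphi(x),\psi(x)\}$ with $\varphi(x)\ne\psi(x)$. If a spanning forest of $\Gamma$ has $r$ edges, then $\Pr(\varphi\sim\psi)=O(m^{-r/2})$.

(Proof) Give each value $y$ a basis vector $\mathbf e_y$. Then $\varphi\sim\psi$ means that the independent steps $\mathbf e_{\varphi(I_j)}-\mathbf e_{\psi(I_j)}$ sum to zero. The possible steps span a space of dimension $r\le2^d$, and each has probability at least $2^{-d}$. If their affine hull does not contain zero, the sum is never zero.

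Otherwise choose $r+1$ affinely independent possible steps. Except with probability $e^{-\Omega(m)}$, they occur $t\ge2^{-d-1}m$ times in total. Condition on the set of indices at which they occur and on all other steps. A zero sum now prescribes all $r+1$ multiplicities. By Proposition 1, its probability is at most $e\sqrt t\,(2^{-d}t)^{-(r+1)/2}=O(m^{-r/2})$. □

This gives a bound that needs no assumption on the network.

**Theorem 2.** For every network $F$, the probability that $m$ random unpaired examples do not identify $F$ is $O(n^K/\sqrt m)$.

(Proof) We may assume $m\ge n^{2K}$. Put $\eta=2^{-2K-3}$. We construct a set $J$ of nodes, and call the fibres of $F_J$ *cells*. Start with $J=\emptyset$. While some $f_i$ splits some cell into two parts of measure at least $\eta$ each, add $i$ to $J$. Each addition lowers the sum of the squared cell measures by at least $2\eta^2$, so $|J|=O(1)$.

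First consider candidates $G_J\ne F_J$. The components of the graph $\Gamma$ of $(F_J,G_J)$ partition $\{0,1\}^J$, and there are $O(1)$ possible partitions. Fix one, with part sizes $k_1,k_2,\dots$, so that $r=\sum_l(k_l-1)\ge1$.

Any $k$ distinct binary vectors are separated by at most $k-1$ coordinates. Hence some set $J'\subseteq J$ of size at most $r$ separates the vectors within every part. Since $G_J(x)$ lies in the same part as $F_J(x)$, the map $G_J$ is determined by $G_{J'}$. So at most $R^r$ candidates give this partition. By Proposition 2, the probability that one of them satisfies $G_J\sim F_J$ is $O((n^K/\sqrt m)^r)=O(n^K/\sqrt m)$.

It remains to exclude consistent networks with $G_J=F_J$ and $g_i\ne f_i$ for some $i$. These satisfy $(F_J,f_i)\sim(F_J,g_i)$. Fix $i$ and $g_i$. The set $D=\{f_i\ne g_i\}$ has measure at least $2^{-2K}=8\eta$.

- If $D$ meets at least three cells, Proposition 2 applies with $r\ge3$. The probability is $O(m^{-3/2})$.
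- Otherwise $\mu(D\cap Z)\ge4\eta$ for some cell $Z$. By the choice of $J$, the rule $f_i$ takes one of its values, say 1, on a part of $Z$ of measure below $\eta$. Then $g_i=1$ on a part of $Z$ of measure above $3\eta$. These two parts must contain equally many INPUT patterns, which has probability $e^{-\Omega(m)}$ by Hoeffding's inequality.

Summing over $i$ and $g_i$ gives $O(nR\,m^{-3/2})=O(n^K/\sqrt m)$. □

For fewer examples we need an estimate that improves with $Q$. A *$Q$-test* is a triple $(\varphi,\psi,M)$, where $\varphi,\psi$ map $\{0,1\}^n$ into a finite set and $M\subseteq\{0,1\}^n$, such that
$$\varphi(x)\ne\psi(x)\ \text{ for all }x\in M,\qquad \mu(M\cap\varphi^{-1}(y))\le1/Q\ \text{ for all }y.$$
The test is *$\delta$-fooled* if $\varphi\sim\psi$ although at least $\delta m$ INPUT patterns lie in $M$.

**Proposition 3.** For each $0<\delta\le1$ there is $c>0$ such that every $Q$-test is $\delta$-fooled with probability at most $20\sqrt m\;2^{-c\Lambda(m,Q)}$.

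(Proof) For a set $L$ of values, call an index $j$ *special* if $I_j\in M$, $\varphi(I_j)\in L$ and $\psi(I_j)\notin L$. If $L$ is uniformly random, each index with $I_j\in M$ is special with probability $1/4$. So at least one eighth of these indices are special with probability at least $1/7$.

Put $\varepsilon=\delta/8$. By averaging, there is a fixed $L$ such that the probability in question is at most $7P$. Here $P$ is the probability that $\varphi\sim\psi$ and at least $\varepsilon m$ indices are special.

Let $p_y\le1/Q$ be the probability that $j$ is special and $\varphi(I_j)=y$. Let $p=\sum_y p_y$, which we may assume positive. Condition on the set of special indices and on all other INPUT patterns. The values $\varphi(I_j)$ at special indices are then independent with distribution $(p_y/p)$. The relation $\varphi\sim\psi$ prescribes their multiset, because $\psi$ takes no value in $L$ at a special index. Hence
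$$P\le\sum_{t\ge\varepsilon m}\binom mt p^t(1-p)^{m-t}\,b_t,$$
where $b_t$ is the largest probability of a multiset of $t$ draws from $(p_y/p)$. Put $p_0=4^{-1/\varepsilon}\le\varepsilon$. There are three cases.

(i) Let $Q\ge2m$. Since $p^tb_t\le t!\,Q^{-t}$, we have $P\le\sum_{t\ge\varepsilon m}(m/Q)^t\le2(m/Q)^{\varepsilon m}$. By (1), $\Lambda\le4m\log(Q/m)$.

(ii) Let $Q<2m$ and $p\le p_0$. Then $P\le2^mp^{\varepsilon m}\le2^{-m}$, and $\Lambda\le m+Q\le3m$.

(iii) Let $Q<2m$ and $p>p_0$. The numbers $\lambda_y=tp_y/p$ sum to $t$ and are at most $t/(p_0Q)$. By concavity,
$$\sum_y\log(1+\lambda_y)\ \ge\ p_0Q\log\Big(1+\frac t{p_0Q}\Big)\ \ge\ p_0Q\log(1+m/Q).$$
Proposition 1 gives $P\le e\sqrt m\,(1+m/Q)^{-p_0Q/2}$. By (1) with the arguments exchanged, $\Lambda\le4Q\log(1+m/Q)$.

In all three cases $c=p_0/8$ suffices. □

We can now prove the main theorem.

**Theorem 3.** There is a constant $w=w(K)$, and for each $\alpha>0$ a constant $C=C(K,\alpha)$, with the following property. Let $F$ be any network and let $Q\ge2$. Suppose that $m$ random unpaired examples are given, where
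$$\log\binom{m+Q}{m}\ \ge\ C\log Q\cdot\log n.$$
Then both of the following hold with probability at least $1-n^{-\alpha}$.

(a) Every consistent network agrees with $F$ at every $x\in\{0,1\}^n$ whose OUTPUT $F(x)$ has probability below $Q^{-w}$.

(b) If $F$ is $Q$-diverse, then $F$ is identified.

(Proof) By Theorem 2 we may assume $m\le n^{2K+2\alpha+2}$. By (1), $\Lambda\le2m\log Q$, so $m\ge m_1=\lceil\frac C2\log n\rceil$.

Let $Q_1=\lceil\log^3n\rceil$. For large $n$,
$$\Lambda(m,Q_1)\ge m_1\log(Q_1/m_1)\ge\tfrac C4\log Q_1\cdot\log n.$$
The conclusions for $Q_1$ imply those for every larger $Q$. So we may assume $Q\le Q_1$, with $C/4$ in place of $C$ in the hypothesis.

Put $\gamma=2^{-3K-1}$ and $t=\lceil(2/\gamma)\log Q\rceil$. Except with probability $\frac12n^{-\alpha}$, the INPUT patterns are $3K$-balanced. Assume that they are. Then every nonempty set depending on at most $3K$ coordinates contains at least $\gamma m$ of them.

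We shall describe a family of $n^{O(\log Q)}$ $Q$-tests, depending on $F$ but not on the examples, such that any violation of (a) or (b) makes one of them $(\gamma/2)$-fooled. The constant in the exponent depends only on $K$. By Proposition 3, some test in the family is fooled with probability at most
$$n^{O(\log Q)}\cdot20\,n^{K+\alpha+1}\cdot n^{-(cC/4)\log Q}.$$
For large $C$ this is below $\frac12n^{-\alpha}$, which proves the theorem.

Let $G\ne F$ be consistent. Define
$$\Delta(x)=\begin{cases}(F(x),G(x))&\text{if }F(x)\ne G(x),\\ *&\text{otherwise,}\end{cases}$$
and let $W$ be the set of coordinates on which $\Delta$ depends. Write $x^v$ for $x$ with coordinate $v$ flipped.

*Case 1: $|W|\ge4Kt$.* For each $v\in W$ there is an $x$ with $\Delta(x)\ne\Delta(x^v)$ and $\Delta(x)\ne*$. At this $x$ the two networks differ, and flipping $v$ changes the value of at least one of them. So there are nodes $i(v),i'(v)$ and a rule $h_v\in\{f_{i'(v)},g_{i'(v)}\}$ for which the set
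$$A_v=\{x:\ f_{i(v)}(x)\ne g_{i(v)}(x),\ \ h_v(x)\ne h_v(x^v)\}$$
is nonempty. This set depends on at most $3K$ coordinates.

For at least $2Kt$ coordinates $v$, the rule $h_v$ is taken from the same one of the two networks. Join two such coordinates $v,v'$ if $h_v$ depends on $v'$ or $h_{v'}$ depends on $v$. This graph has average degree at most $2(K-1)$. By Turán's theorem it has an independent set $U$ of size $t$.

Let $J=\{i(v),i'(v):v\in U\}$. Let $\varphi$ be whichever of $F_J,G_J$ supplies the rules $h_v$, and let $\psi$ be the other. Let $M$ consist of the patterns that lie in at least $\log Q$ of the sets $A_v$, $v\in U$.

We check that $(\varphi,\psi,M)$ is a $Q$-test. Since $\log Q\ge1$, we have $\varphi\ne\psi$ on $M$. Fix all coordinates outside $U$. Each $h_v$ with $v\in U$ becomes a constant, $x_v$, or its negation. If the resulting subcube meets $M$, at least $\log Q$ of these rules remain nonconstant. They are independent uniform bits, so each value of $\varphi$ has conditional probability at most $1/Q$. Averaging over the subcubes gives $\mu(M\cap\varphi^{-1}(y))\le1/Q$.

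This test is fooled. Consistency gives $\varphi\sim\psi$. There are at least $\gamma mt$ incidences between INPUT patterns and the sets $A_v$, $v\in U$. Patterns outside $M$ account for at most $m\log Q\le\gamma mt/2$ of them. So at least $\gamma m/2$ patterns lie in $M$.

The test is specified by $U$, the nodes $i(v),i'(v)$, the rules $G_J$ and the choice of $\varphi$. Hence at most $2n^{3t}R^{2t}=n^{O(\log Q)}$ tests can arise in this way. We put all of them in the family.

*Case 2: $|W|<4Kt$.* Suppose $F(x)\ne G(x)$. Then $\Delta$, and hence $F$, is constant on the subcube of patterns that agree with $x$ on $W$. So $F(x)$ has probability at least $2^{-4Kt}\ge Q^{-w}$, where $w=4K(2/\gamma+1)$. Thus $G$ does not violate (a).

For (b), assume that $F$ is $Q$-diverse. Obtain $F',G'$ from $F,G$ by substituting 0 for every input outside $W$. Since $\Delta$ depends only on $W$, each $x$ satisfies one of the following:

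- $F(x)=G(x)$ and $F'(x)=G'(x)$;
- $F'(x)=F(x)\ne G(x)=G'(x)$.

Patterns of the first kind cancel from both multiset equations. So $F\sim G$ implies $F'\sim G'$, and also $F'\ne G'$.

There are at most $\rho=2^{2^K}(4Kt)^K$ rules with inputs in $W$. Choose a set $J_0$, depending only on $F$ and $W$, that contains one node for each distinct rule of $F'$. Then $|J_0|\le\rho$, and $F'_{J_0}(x)$ determines $F'(x)$. Choose $i$ with $f'_i\ne g'_i$, and put
$$J=J_0\cup\{i\},\qquad\varphi=F'_J,\qquad\psi=G'_J,\qquad M=\{f'_i\ne g'_i\}.$$
On $M$, the value $\varphi(x)$ determines $F'(x)=F(x)$. By diversity, this triple is a $Q$-test. It is fooled, since $\varphi\sim\psi$ and $M$ contains at least $\gamma m$ INPUT patterns.

The test is specified by $W$, $i$ and $G'_J$, which leaves at most $(n+1)^{4Kt}\,n\,\rho^{\rho+1}$ choices. Since $Q\le Q_1$, we have $t=O(\log\log n)$, and so $\rho^{\rho+1}\le n$ for large $n$. These $n^{O(\log Q)}$ tests complete the family. □

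Taking $Q=\lceil\log^3n\rceil$ in (a) gives the statement about arbitrary networks made in the Introduction, because at most $Q^w$ patterns have probability $Q^{-w}$ or more.

### 3.3 Information Theoretic Lower Bound

The counting argument of [2] adapts to unpaired examples by counting multisets in place of sequences.

**Theorem 4.** Consider any algorithm, possibly randomized, that outputs a network from $m$ random unpaired examples.

(a) For $2\le Q\le2^n$, there is a $Q$-diverse network of maximum indegree 1 that it recovers with probability at most $2^{2\Lambda(m,Q)}(e/n)^{\log Q}$.

(b) For each $\lambda>0$, there is a 2-diverse network that it recovers with probability at most
$$\frac1{4\lambda^2}+\frac{2\lambda\sqrt m+1}{\binom nK}.$$

(Proof) (a) Put $h=\lceil\log Q\rceil$. Let the first $h$ nodes copy $h$ distinct coordinates, and let all other nodes be 0. There are $n(n-1)\cdots(n-h+1)\ge(n/e)^h$ such networks, and all are $Q$-diverse.

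Fix the INPUT patterns and the random choices of the algorithm. The number of possible OUTPUT multisets is at most
$$\binom{m+2Q}{m}=\prod_{k=1}^m\Big(1+\frac{2Q}k\Big)\le\prod_{k=1}^m\Big(1+\frac Qk\Big)^2=2^{2\Lambda(m,Q)}.$$
The algorithm is correct for at most one network per multiset. Averaging over the networks proves (a).

(b) Let the first node be the parity of a uniformly chosen set of $K$ coordinates, and let all other nodes be 0. The OUTPUT multiset is described by one binomial count. By Chebyshev's inequality, this count is farther than $\lambda\sqrt m$ from $m/2$ with probability at most $1/(4\lambda^2)$. For fixed INPUT patterns and random choices, the remaining counts produce at most $2\lambda\sqrt m+1$ different answers. □

For $2\le Q\le2^n$, let $m^*(n,Q)$ be the least $m$ for which some algorithm recovers every $Q$-diverse network with probability at least $1/2$.

**Corollary 1.**

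(a) $m^*(n,2)=\Theta(n^{2K})$, and the same order holds for the class of all networks.

(b) $m^*(n,Q)=n^{\Theta((\log Q)/Q)}$ for $2\le Q\le\log n$.

(c) Always $m^*(n,Q)=\Omega(\log n)$. Moreover, $m^*(n,Q)=O(\log n)$ if and only if $Q\ge(\log n)^{1+\Omega(1)}$.

(Proof) Part (a) follows from Theorem 2 and Theorem 4(b) with $\lambda=1$. For the other parts, Theorem 4(a) gives
$$\Lambda(m^*,Q)\ge\tfrac13\log Q\cdot\log n.\tag{2}$$

(b) By (1) with the arguments exchanged, $Q\log(m/Q)\le\Lambda\le Q\log(m+1)$. Hence (2) and Theorem 3 give
$$n^{(\log Q)/(3Q)}-1\le m^*\le\big\lceil Q\,n^{C(\log Q)/Q}\big\rceil.$$
For $Q\le\log n$, the quantity $n^{(\log Q)/Q}$ is at least $Q$ and tends to infinity. This proves (b).

(c) The first claim follows from (2) and $\Lambda\le2m\log Q$.

Let $Q\ge(\log n)^{1+\varepsilon}$ and $m=\lceil A\log n\rceil$. For large $n$, (1) gives $\Lambda\ge\frac{\varepsilon}{2+2\varepsilon}\,m\log Q$. So Theorem 3 applies when the constant $A$ is large.

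Conversely, suppose $m^*\le m=\lceil A\log n\rceil$ with $A\ge1$ fixed. Then (2) and $\Lambda\le Q\log(m+1)$ force $Q\to\infty$. Also, (1) and (2) give $e(1+Q/m)\ge Q^{1/(4A)}$. So $Q/m\ge Q^{1/(5A)}$ for large $n$, and therefore $Q\ge m^{1+1/(5A)}$. □

## 4 Random Networks and Related Classes

In the experiments of [2], each node independently receives $K$ uniformly chosen coordinates and a uniformly random Boolean function of them. We call this a *random network*. The two theorems below are stated under explicit conditions, which random networks satisfy with high probability.

### 4.1 Restoring the Pairing

In this subsection the two states are written $\pm1$. Let $S_i$ be the set of inputs of $f_i$, and let $d_v$ be the number of nodes $i$ with $v\in S_i$. For fixed $D,\beta>0$, consider the conditions
$$\sum_vd_v^2\le Dn,\qquad\sum_i\sum_v\big(\mathbb E[f_i(x)\,x_v]\big)^2\ge\beta n.\tag{3}$$
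They hold, for example, if the outdegrees are bounded and a constant fraction of the rules are nonconstant and increasing or decreasing in each input.

They also hold with high probability for a random network. The sizes of the intersections of the chosen coordinate sets are bounded, have mean $K^2/n$, and are pairwise independent over unordered pairs of nodes. So the first condition follows from Chebyshev's inequality. In the second sum, the nodes contribute independent bounded terms of mean $K2^{-K}$.

Under (3), the inner product of two OUTPUT patterns is correlated with that of their INPUT patterns. We therefore align the two matrices of inner products. The quadratic score and the use of a few guessed seeds are taken from work on graph matching [6,11]. Put $s=\min\{m,\lceil\log^3m\rceil\}$.

(1) Compute $A_{ab}=\langle I_a,I_b\rangle$ and $B_{ab}=\langle O_a,O_b\rangle$ for all $a\ne b$.

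(2) Extend each injection $\pi:\{1,\dots,s\}\to\{1,\dots,m\}$ as follows. For each $a>s$, let $\pi(a)$ be an index $b\notin\pi(\{1,\dots,s\})$ that maximizes $\sum_{k\le s}A_{ak}B_{b\pi(k)}$.

(3) Among the extensions that are permutations, output one that maximizes $\sum_{a<b}A_{ab}B_{\pi(a)\pi(b)}$.

**Theorem 5.** Let $F$ satisfy the conditions (3), and let $m\le(\log n)^{O(1)}$. From $m$ random unpaired examples, this algorithm finds the true pairing with probability $1-O(1/m)$, in $O(nm^2)$ time.

(Proof) STEP (1) takes $O(nm^2)$ time, and the other steps take $m^{s+O(1)}=n^{o(1)}$ time. For correctness we may assume that $m$ is large. Number the OUTPUT patterns so that $O_a=F(I_a)$.

Let $E$ be a set of two-element subsets of $\{1,\dots,m\}$, and let $\sigma$ map each $e\in E$ to a two-element subset $\sigma e\ne e$. Put
$$T(E,\sigma)=\sum_{e\in E}A_e(B_e-B_{\sigma e}).$$
It suffices to show that $T>0$ throughout the following two families.

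- For distinct $a,b>s$, take $E=\{\{a,k\}:k\le s\}$ and $\sigma\{a,k\}=\{b,k\}$. Positivity means that STEP (2) extends the correct seeds to the identity.
- For each permutation $\pi\ne\mathrm{id}$, take $E=\{e:\pi e\ne e\}$ and $\sigma=\pi$. Positivity means that the identity wins in STEP (3).

For $e=\{a,b\}$, write $x_v(e)=I_a(v)I_b(v)$ and $y_i(e)=O_a(i)O_b(i)$. Then
$$T=\sum_{i,v}\tau_{iv},\qquad\tau_{iv}=\sum_{e\in E}x_v(e)\big(y_i(e)-y_i(\sigma e)\big).$$
Split this as $T=T'+T''$, where $T'$ contains the terms with $v\in S_i$.

For two-element sets $e,e'$, consider $\sum_i\sum_{v\in S_i}x_v(e)y_i(e')$. Its mean is at least $\beta n$ if $e=e'$, and is zero otherwise. Nodes with disjoint inputs contribute independently, so its variance is at most $K^2\sum_vd_v^2=O(n)$. Except with probability $O(m^4/n)$, all these sums are within $\beta n/4$ of their means. In that case $T'\ge\beta n|E|/2$ for every $(E,\sigma)$.

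It remains to bound the probability that $T''\le-\beta n|E|/2$ for some member of the two families. We decouple by a random subset, as in [17, Section 6.1]. For a set $Z$ of coordinates, put
$$T_Z=\sum_{v\in Z}\ \sum_{i:\,S_i\cap Z=\emptyset}2^{|S_i|+1}\tau_{iv}.$$
For uniformly random $Z$, this is a polynomial of degree at most $K+1$ in the indicator bits of $Z$, and its mean is $T''$.

A nonconstant polynomial of degree at most $k$ in uniform bits exceeds its mean with probability at least $\frac14\exp(-2k)$ [12, Theorem 9.24]. Applied to $-T_Z$, this gives $\Pr_Z(T_Z\le T'')=\Omega(1)$, which also holds trivially if $T_Z$ is constant. So, up to a constant factor, it suffices to bound for each fixed $Z$ the probability that $T_Z\le-\beta n|E|/2$ for some member of the families.

Fix $Z$. Then
$$T_Z=\sum_{v\in Z}\sum_{e\in E}x_v(e)\,(B'_e-B'_{\sigma e}),\qquad B'_e=\sum_{i:\,S_i\cap Z=\emptyset}2^{|S_i|+1}y_i(e).$$
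The $B'_e$ have a common mean and depend only on the INPUT coordinates outside $Z$. Changing coordinate $v$ in all INPUT patterns changes $B'_e$ by at most $2^{K+2}d_v$. By McDiarmid's inequality and (3), all differences $B'_e-B'_{e'}$ are $O(\sqrt{n\log m})$, except with probability $O(1/m)$.

Condition on such values of the coordinates outside $Z$. The terms of $T_Z$ indexed by $v\in Z$ are independent, have mean zero, and are bounded by $O(|E|\sqrt{n\log m})$. Each has variance $O(|E|\,n\log m)$, because the $x_v(e)$ are orthonormal for distinct $e$. Since $|E|\le m^2\le\sqrt n$, Bernstein's inequality gives
$$\Pr\big(T_Z\le-\beta n|E|/2\big)\le\exp\big(-\Omega(|E|/\log m)\big).$$

The first family has at most $m^2$ members, each with $|E|=s$. In the second, at most $m^k$ permutations move exactly $k$ indices, and each of them has $|E|\ge k(m-2)/2$. The total is at most
$$m^2\exp(-\Omega(\log^2m))+\sum_{k\ge2}m^k\exp(-\Omega(km/\log m))=O(1/m).\qquad\square$$

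Suppose that the algorithm of [2] recovers such a network from $m=\Theta(\log n)$ paired examples with probability $p$. Run after the algorithm above, it recovers the network from the same $m$ examples, unpaired, with probability at least $p-O(1/m)$. For these networks, losing the pairing requires no additional examples.

### 4.2 Expression Patterns without Labels

Now suppose that we are not even told which patterns are INPUT patterns, and that many OUTPUT patterns are missing. Let $N\ge m$, and let $I_1,\dots,I_N$ be independent and uniform. The *pool* is the single multiset
$$\{I_1,\dots,I_N,\ F(I_1),\dots,F(I_m)\}.$$
A network $G$ *fits* the pool if the pool contains $m$ disjoint ordered pairs $(p,p')$ with $G(p)=p'$.

A new ambiguity appears, namely the direction of time. If $F$ is a cyclic shift of the coordinates, then its inverse also fits. The next theorem shows that a fixed amount of irreversibility removes this ambiguity.

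We use the following consequence of the sparsification theorem of Gopalan, Meka and Reingold [7]. For all $k$ and $\eta>0$ there is $d$ such that every set defined by a CNF formula of width $k$ is contained in a set that depends on at most $d$ coordinates and whose measure is larger by at most $\eta$.

**Theorem 6.** Put $\eta=2^{-2K}/12$. For each $\alpha>0$ there is $C=C(K,\alpha)$ with the following property. Suppose that

- $m\ge C\log n$;
- $F$ has at least $C\log N$ nonconstant rules with pairwise disjoint inputs;
- the image of $F$ has at most $\eta2^n$ elements.

Then, with probability at least $1-n^{-\alpha}$, no network other than $F$ fits the pool.

(Proof) Put $\gamma=6\eta=2^{-2K-1}$. Take $d\ge2K$ as above for width $K^2+1$ and error $\eta$. Except with probability $\frac12n^{-\alpha}$, the patterns $I_1,\dots,I_m$ are $d$-balanced. Assume that they are.

Give both $I_j$ and $F(I_j)$ the index $j$. Suppose that $G\ne F$ fits. Call one of its pairs *forward* if it is $(I_j,F(I_j))$, *backward* if it is $(F(I_j),I_j)$, and *crossing* if its two indices differ.

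By balance, $G$ differs from $F$ on at least $\gamma m$ of $I_1,\dots,I_m$. So at most $(1-\gamma)m$ pairs are forward.

In a backward pair, $I_j$ lies in the set $\{x:G(F(x))=x\}$. This set has measure at most $\eta$, since $F$ is injective on it. It is defined by a CNF formula of width $K^2+1$, so it lies in a set of measure at most $2\eta$ that depends on at most $d$ coordinates. By balance, at most $3\eta m=\gamma m/2$ pairs are backward.

Hence at least $\gamma m/2$ pairs are crossing. Each shares an index with at most two others, so some $k=\lceil\gamma m/6\rceil$ of them have pairwise disjoint indices.

Fix in advance a set $J$ of $\nu=\lceil C\log N\rceil$ nodes with nonconstant rules and disjoint inputs. Consider a fixed $G_J$ and a fixed choice of $k$ crossing pairs with disjoint indices. The $k$ equations $G_J(p)=p'_J$ are independent events. In each of them $p'_J$ is independent of $p$, and it is either uniform or the value of $F_J$ at a uniform pattern. So each equation has probability at most $(1-2^{-K})^\nu$. The union bound is
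$$R^\nu\,(2N)^{2k}\exp(-2^{-K}\nu k).$$
For large $C$, each of the first two factors is at most $\exp(2^{-K}\nu k/3)$, and the product is below $\frac12n^{-\alpha}$. □

With high probability a random network has $\Omega(n)$ constant rules, so its image has density $2^{-\Omega(n)}$. By the first condition in (3) and Turán's theorem, it also has $\Omega(n)$ nonconstant rules with disjoint inputs. Thus $O(\log n)$ transitions determine it even when they are hidden, without labels, among $2^{cn}$ unrelated random patterns, for some $c=c(K)>0$. This is a statement about uniqueness and does not give a fast algorithm.

## 5 Discussions

We have determined how the number of examples depends on the pairing of INPUT and OUTPUT patterns. Without the pairing, the worst case rises from $\Theta(\log n)$ to $\Theta(n^{2K})$. The hard networks are nearly constant, because their OUTPUT multiset records only a few counts. Once the diversity reaches $(\log n)^{1+\varepsilon}$, the logarithmic bound returns.

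The model is idealized. The INPUT patterns are uniform, the measurements are exact, and each OUTPUT comes from one of the observed INPUT patterns. The last assumption is essential, since independently drawn OUTPUT patterns have the same distribution for all bijective networks. Our constants are large and have not been optimized, and we have made no computational experiments.

One algorithmic question remains open. Theorem 1 concerns worst-case data, and Theorem 5 needs many nodes that are correlated with their inputs. We do not know whether every $\lfloor\log^2n\rfloor$-diverse network can be recovered from $O(\log n)$ random unpaired examples in polynomial time, even for $K=1$.

## References

1. O. Abul, R. Alhajj and F. Polat, Asymptotical lower limits on required number of examples for learning Boolean networks, *Proc. ISCIS 2006, Lecture Notes in Computer Science*, 154 (2006).
2. T. Akutsu, S. Miyano and S. Kuhara, Identification of genetic networks from a small number of gene expression patterns under the Boolean network model, *Pacific Symposium on Biocomputing* **4**, 17 (1999).
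3. N.H. Bshouty and A. Costa, Exact learning of juntas from membership queries, arXiv:1706.06934 (2017).
4. M. Cygan, F.V. Fomin, A. Golovnev, A.S. Kulikov, I. Mihajlin, J. Pachocki and A. Socała, Tight lower bounds on graph embedding problems, *Journal of the ACM* **64**, Article 18 (2017).
5. M.H. DeGroot, P.I. Feder and P.K. Goel, Matchmaking, *Annals of Mathematical Statistics* **42**, 578 (1971).
6. L. Ganassali, Sharp threshold for alignment of graph databases with Gaussian weights, *Proc. Mathematical and Scientific Machine Learning* (2021).
7. P. Gopalan, R. Meka and O. Reingold, DNF sparsification and a faster deterministic counting algorithm, *Computational Complexity* **22**, 275 (2013).
8. A.J. Hill *et al.*, On the design of CRISPR-based single-cell molecular screens, *Nature Methods* **15**, 271 (2018).
9. S. Liang, S. Fuhrman and R. Somogyi, REVEAL, a general reverse engineering algorithm for inference of genetic network architectures, *Pacific Symposium on Biocomputing* **3**, 18 (1998).
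10. V. Moignard *et al.*, Decoding the regulatory network of early blood development from single-cell gene expression measurements, *Nature Biotechnology* **33**, 269 (2015).
11. E. Mossel and J. Xu, Seeded graph matching via large neighborhood statistics, *Random Structures & Algorithms* **57**, 570 (2020).
12. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).
13. A. Pananjady, M.J. Wainwright and T.A. Courtade, Linear regression with shuffled data: statistical and computational limits of permutation recovery, *IEEE Transactions on Information Theory* **64**, 3286 (2018).
14. T.J. Perkins and M.T. Hallett, A trade-off between sample complexity and computational complexity in learning Boolean networks from time-series data, *IEEE/ACM Transactions on Computational Biology and Bioinformatics* **7**, 118 (2010).
15. N. Quadrianto, A.J. Smola, T.S. Caetano and Q.V. Le, Estimating labels from label proportions, *Journal of Machine Learning Research* **10**, 2349 (2009).
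16. J. Unnikrishnan, S. Haghighatshoar and M. Vetterli, Unlabeled sensing with random linear measurements, *IEEE Transactions on Information Theory* **64**, 3237 (2018).
17. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
18. H. Zhang, M. Slawski and P. Li, The benefits of diversity: permutation recovery in unlabeled sensing from multiple measurement vectors, *IEEE Transactions on Information Theory* **68**, 2509 (2022).
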